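# Arbitrary Sequences of Submaximal Isotropy Groups in the Information Distortion Problem with Three Data Points

Claude

*Autonomous unpublished manuscript*

The Information Distortion method clusters $K$ data points into $N$ classes by maximizing an $S_N$-invariant function of the clustering and an annealing parameter $\beta$. The symmetry of a clustering is described by a partition of $N$, and we ask which sequences of partitions can appear as $\beta$ grows. We show that with three data points, and a finite but unrestricted set of stimuli, every finite sequence of partitions with at least three parts is visited in order by the global maximizers, for an open set of distributions. The sequence can be traversed by simple jumps, with nothing in between, if and only if no integer greater than one divides all parts of two consecutive partitions. When every partition has at least two parts equal to one, annealing itself can be forced through the sequence. With two data points and a positive distribution, no partition with more than three parts occurs.

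## 1. INTRODUCTION

This paper concerns the symmetries of the maximizers of

$$\max_{q\in\Delta}F(q,\beta),\qquad F(q,\beta)=H(Z|Y)+\beta I(X;Z), \tag{1}$$

as the parameter $\beta\ge0$ increases. This is the Information Distortion problem of Dimitrov and Miller [5]. A joint distribution of a stimulus $X$ and a response $Y$ is given, and $Y$ takes $K$ values, the data points. The set $\Delta$ consists of the stochastic assignments $q(\nu|y)$ of data points to classes $Z=\nu\in\{1,\dots,N\}$.

The group $S_N$ permutes the rows $q^\nu=q(\nu|\cdot)$ and preserves $F$. If the distinct rows of $q$ have multiplicities $m_1,\dots,m_l$, then the isotropy group of $q$ is $S_{m_1}\times\dots\times S_{m_l}$. We call the partition $(m_1,\dots,m_l)$ the *type* of $q$. Types with two parts give the maximal proper isotropy groups, and types with at least three parts give the submaximal ones.

Parker and Gedeon [8] studied the local bifurcations of (1). In their computations the stable branches lost symmetry one class at a time,

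$$S_N\to S_{N-1}\to\dots\to S_2\to S_1, \tag{2}$$

and they saw no stable branch with symmetry $S_m\times S_n$, where $m,n>1$ and $m+n=N$. They asked whether only $N-1$ bifurcations are observed in general. We consider the inverse question: *which sequences of isotropy groups can be produced by choosing the distribution, and how many data points are needed?*

For submaximal groups the answer is that all sequences can be produced, with three data points. We prove the following for $N\ge3$.

- Given any finite sequence of types with at least three parts, there is an open set of distributions with $K=3$ whose global maximizers have these types at increasing values of $\beta$ (Theorem 8).
- The same can be done with a single simple jump between consecutive types if and only if no integer $d>1$ divides all parts of two consecutive types (Theorem 8).
- If each type has at least two parts equal to $1$, the global maximizers can be made the only local maximizers with $F\ge\log N$. Every annealing run with small enough steps then passes through the sequence (Theorem 12 and Corollary 13).
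- For a positive distribution with $K=2$, local maximizers have at most three distinct rows (Theorem 14). So for $N\ge4$, three data points cannot be replaced by two.

In the first three statements the number of stimuli is finite but depends on the sequence. For example, with $N=6$, annealing can be made to visit $S_4$, $S_1$, $S_2\times S_2$, $S_3$, and to repeat this cycle any given number of times. Thus (2) is a feature of particular data, and for $N\ge4$ the number of changes of symmetry has no bound in terms of $N$ and $K$.

The work which continued [8] analyzes individual bifurcations [6, 7], as does Agmon's study of the related Information Bottleneck problem [1]. The closest global results that we know of concern the Information Bottleneck. There $K+1$ classes always suffice [12]. Benger, Asoodeh and Chen [3] showed that this bound is sharp for $K\ge3$ and that the number of classes needed is not monotone in the rate. Tang and Chen [11] showed that two classes suffice for $K=2$, and our Theorem 14 rests on their curvature computation. Our results show that (1) has no such cardinality bound: with three data points, the optimal clustering can have $N$ distinct rows for any $N$.

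Stable states with two and three groups are known in $S_N$-equivariant models of speciation [10, 4], where the modeller chooses the nonlinearity. In (1) the nonlinearity is fixed, and changing the law of $X$ given $Y$ only changes the convex function $I(X;Z)$. We get around this by finding a distribution for which the maximizers of (1) form a sphere. Restricted to that sphere, the available convex perturbations approximate every function of the form $\sum_\nu\psi(s_\nu)$, up to constants and scaling.

Section 2 fixes terminology. Section 3 constructs the sphere and reduces (1) to a problem on it. Sections 4 and 5 contain the results on global maximizers and on annealing. Section 6 treats two data points, and Section 7 collects what is proved and what is left open.

## 2. PRELIMINARIES

### 2.1. Notation

Throughout, $N\ge3$, logarithms are natural, and $h$ is the binary entropy function. A *source* is a distribution $p(x,y)$ on a product of two finite sets, with positive marginals. It is *positive* if all $p(x,y)>0$. An *open set of sources* is a nonempty open set of distributions on one fixed product. The variables $X\leftrightarrow Y\leftrightarrow Z$ form a Markov chain. We write $w_\nu:=P(Z=\nu)$. The uniform clustering is denoted by $q_{1/N}$, and $F(q_{1/N},\beta)=\log N$.

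### 2.2. Stability and Realization

**Definition 1.** A critical point of a $C^2$ function on a manifold is *semistable* if its Hessian is negative semidefinite, and *stable* if its Hessian is negative definite. For $F(\cdot,\beta)$ the manifold is the relative interior $\operatorname{Int}\Delta$. A *solution* of (1) is a global maximizer.

**Remark 2.** We use two standard facts repeatedly. Under $C^2$ convergence of functions, limits of semistable points are semistable. Near a stable point of an invariant function, every sufficiently $C^2$-close invariant function has exactly one critical point, and this point is stable. It also has the same type, since uniqueness prevents the isotropy group from shrinking and closeness prevents it from growing.

**Definition 3.** A source *realizes* the sequence of types $\pi^1,\dots,\pi^L$ if there are $\beta_1<\dots<\beta_L$ such that the solutions at $\beta_j$ form one $S_N$-orbit of stable points of type $\pi^j$.

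It realizes the sequence *by simple jumps* if, in addition, each interval $(\beta_j,\beta_{j+1})$ contains a value $\beta_j^*$ with the following property. The solutions form one stable orbit of type $\pi^j$ on $[\beta_j,\beta_j^*)$, one stable orbit of type $\pi^{j+1}$ on $(\beta_j^*,\beta_{j+1}]$, and exactly two orbits, of types $\pi^j$ and $\pi^{j+1}$, at $\beta_j^*$.

## 3. REDUCTION TO A SPHERE

In this section we show that (1), with $K=3$, can imitate any family of the form

$$G_b(s)=\sum_{\nu=1}^N\big(\psi(s_\nu)+bs_\nu^3\big)\quad\text{on}\quad\Sigma:=\Big\{s\in\mathbf R^N:\ \sum_\nu s_\nu=0,\ \sum_\nu s_\nu^2=N\Big\}. \tag{3}$$

Here $\psi\in C^2(\mathbf R)$ is arbitrary and $b$ plays the role of $\beta$. The group $S_N$ permutes coordinates, and the type of $s$ lists the multiplicities of its coordinates.

### 3.1. A Source with a Sphere of Solutions

Let $Y\in\{0,1,2\}$, and put

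$$r(t)=(r_0,r_1,r_2)(t):=\big((1-t)^2,\ 2t(1-t),\ t^2\big).$$

Fix $\bar t=2/3$. For small $\delta>0$, give $Y$ the law $p=r(\bar t)+\delta^2(1,-2,1)$. Write $Y=X_1+X_2$, where the two bits are put in uniformly random order given $Y$, independently of $Z$. They have mean $\bar t$ and covariance $\delta^2$. We take $X=X_1$ and $\beta=2$, and set

$$D_0(q):=I(X_1;Z),\qquad F_0(q):=H(Z|Y)+2D_0(q).$$

The chain rule gives $I(Y;Z)=2I(X_1;Z)+I(X_1;X_2|Z)-I(X_1;X_2)$. Hence

$$F_0=H(Z)-I(X_1;X_2|Z)+I(X_1;X_2). \tag{4}$$

So $F_0$ favors equiprobable classes which make the two bits conditionally independent. The latter is the constraint in Wyner's definition of common information [13].

**Lemma 4.** *Let $\delta>0$ be sufficiently small.*

*(1) The set $\mathcal M$ of maximizers of $F_0$ is the image of the equivariant embedding of $\Sigma$ given by*

$$q(\nu|y)=\frac{r_y(\bar t+\delta s_\nu)}{Np(y)}.$$

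*At each point of $\mathcal M$, the kernel of the Hessian of $F_0$ is the tangent space of $\mathcal M$.*

*(2) The compact set $U=\{F_0\ge\log N\}$ lies in $\operatorname{Int}\Delta$.*

*(3) Every semistable point of $F_0$ lies in $\mathcal M$.*

**Proof.** The law of $Y$ given $Z=\nu$ is $r(t_\nu)+e_\nu(1,-2,1)$, where $t_\nu$ and $e_\nu$ are the conditional mean and covariance of the bits. In these variables the equality constraints of $\Delta$ are

$$\sum w_\nu=1,\qquad\sum w_\nu t_\nu=\bar t,\qquad\sum w_\nu(t_\nu^2+e_\nu)=\bar t^{\,2}+\delta^2. \tag{5}$$

By (4) and Pinsker's inequality,

$$\log N+I(X_1;X_2)-F_0\ \ge\ \tfrac12\Big(\sum|w_\nu-\tfrac1N|\Big)^2+8\sum w_\nu e_\nu^2. \tag{6}$$

The left side vanishes when $w_\nu=1/N$ and $e_\nu=0$ for all $\nu$. In that case (5) says that $t_\nu=\bar t+\delta s_\nu$ with $s\in\Sigma$, which identifies $\mathcal M$. By (6), a vector in the kernel of the Hessian has $\dot w=\dot e=0$. Linearizing (5) shows that it is tangent to $\mathcal M$. This proves (1).

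When $\delta=0$ we have $I(X_1;X_2)=0$, and the same argument gives $U=\{q_{1/N}\}$. Since $F_0$ is continuous in $(q,\delta)$ and $\Delta$ is compact, (2) follows.

A critical point of (1) satisfies $q(\nu|y)=c_y\exp\big(\beta\sum_xp(x|y)\log p(x|\nu)\big)$ for some constants $c_y$. For $F_0$ this reads $p(y)q(\nu|y)=a_yr_y(t_\nu)$, with $a_y$ independent of $\nu$. Substituting into $t_\nu=P(X_1=1|Z=\nu)$ gives

$$a_0(1-t_\nu)+a_1t_\nu=a_1(1-t_\nu)+a_2t_\nu.$$

If two of the $t_\nu$ differ, then $a_0=a_1=a_2$, and so $q\in\mathcal M$. Otherwise $q=q_{1/N}$. Perturb two rows of $q_{1/N}$ by $\pm u(y-EY)$, and let $V=\operatorname{Var}X_1$. The second derivative of $F_0$ in $u$ is

$$2N\Big(-\operatorname{Var}Y+\frac{2\operatorname{Cov}(X_1,Y)^2}{V}\Big)=\frac{4N\delta^2(V+\delta^2)}{V}>0.$$

Thus $q_{1/N}$ is not semistable, which proves (3). □

### 3.2. The Available Perturbations

Let $T(x|y)$ be another channel with input $Y$, and let $D_T(q)$ be the mutual information between its output and $Z$. On $\mathcal M$,

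$$D_T=\text{const}+\frac1N\sum_\nu E_T(t_\nu),\quad\text{where}\quad E_T:=\sum_x\ell_x\log\ell_x,\quad\ell_x(t):=\sum_yT(x|y)r_y(t). \tag{7}$$

Although $D_T$ is convex in $q$, the next lemma shows that $E_T$ is essentially unrestricted.

**Lemma 5.** *Consider the functions $CE_T+Q$, where $C>0$, $T$ is a channel with positive entries and finitely many outputs, and $Q$ is a polynomial of degree at most two. These functions are dense in $C^2[0,1]$.*

**Proof.** Call $\ell$ *admissible* if it is a combination of $r_0,r_1,r_2$ with positive coefficients. Let $\mathcal C$ be the set of finite sums $Q+\sum_i\ell_i\log\ell_i$ with $\ell_i$ admissible and $\deg Q\le2$. This is a convex cone, because $\mu\,\ell\log\ell$ and $(\mu\ell)\log(\mu\ell)$ differ by a quadratic.

For $a>0$, both

$$t+a=ar_0+(a+\tfrac12)r_1+(a+1)r_2\quad\text{and}\quad(t+a)^2=a^2r_0+a(a+1)r_1+(a+1)^2r_2$$

are admissible. The third derivatives of $\ell\log\ell$ for these two choices are $-(t+a)^{-2}$ and $4(t+a)^{-1}$. Moreover,

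$$-\frac1{t+a}=\int_a^\infty\frac{-da'}{(t+a')^2},$$

uniformly for $t\in[0,1]$. So the uniform closure of $\{g''':g\in\mathcal C\}$ is a convex cone which contains $\pm(t+a)^{-1}$ for every $a>0$.

A measure on $[0,1]$ which annihilates all these functions has zero moments, as one sees by expanding in $1/a$. Therefore the closure is all of $C[0,1]$. Integrating three times, $\mathcal C$ is dense in $C^3[0,1]$, and hence in $C^2[0,1]$.

It remains to turn a sum $\sum_i\ell_i\log\ell_i$ into a channel. Put $\Lambda=\sum_i\ell_i$. For large $C$, the functions $\ell_i/C$ and $1-\Lambda/C$ are admissible and add up to $1=r_0+r_1+r_2$. Their coefficients define a channel $T$, and

$$CE_T=\sum_i\ell_i\log\ell_i-(1+\log C)\Lambda+O(1/C)\quad\text{in }C^2[0,1].$$

Since $\Lambda$ is a quadratic, the lemma follows. □

### 3.3. Liapunov–Schmidt Reduction

We now combine the two lemmas, using the classical method for perturbing a nondegenerate critical manifold (see, for example, [2]).

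**Proposition 6.** *Let $\psi\in C^2(\mathbf R)$, let $B$ be a compact interval, and let $\tau>0$. There are an increasing affine map $\beta:B\to(0,\infty)$ and an open set of sources with $K=3$ with the following property. For each of these sources there are equivariant embeddings $\iota_b:\Sigma\to\operatorname{Int}\Delta$ and invariant functions $\tilde G_b$ on $\Sigma$, smooth in $(s,b)$, such that for all $b\in B$:*

*(1) $\|\tilde G_b-G_b\|_{C^2}<\tau$ and $\|\partial_b\tilde G_b-\partial_bG_b\|_{C^0}<\tau$.*

*(2) The solutions of (1) at $\beta(b)$ are the images under $\iota_b$ of the global maximizers of $\tilde G_b$.*

*(3) Every local maximizer of $F(\cdot,\beta(b))$ on $\Delta$ with value at least $\log N$ is the image of a local maximizer of $\tilde G_b$.*

*(4) The images of stable points of $\tilde G_b$ are stable.*

**Proof.** Identify $\mathcal M$ with $\Sigma$. There $D_0=h(\bar t)-\frac1N\sum_\nu h(\bar t+\delta s_\nu)$, and $h'''(2/3)<0$. The sum over $\nu$ of any quadratic in $s_\nu$ is constant on $\Sigma$. With $C_0=-6/(h'''(\bar t)\delta^3)>0$, Taylor's theorem therefore gives

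$$NC_0D_0=\text{const}+\sum_\nu s_\nu^3+O(\delta)\quad\text{in }C^2(\Sigma).$$

Fix a small $\delta$. Next apply Lemma 5 to $t\mapsto\psi((t-\bar t)/\delta)$. By (7), we obtain $T$ and $C$ such that $NCD_T$ is, up to a constant, as close to $\sum_\nu\psi(s_\nu)$ as we like. We make these choices so that the restriction to $\mathcal M$ of

$$P_b:=N(bC_0D_0+CD_T),$$

minus a function of $b$ alone, satisfies the estimates in (1) with $\tau/2$.

Now let $X$ be $X_1$ with probability $1-\epsilon$, and the output of $T$ with probability $\epsilon$, using disjoint alphabets. Then $I(X;Z)=(1-\epsilon)D_0+\epsilon D_T$. With $\beta(b)=(2+2\epsilon bC_0/C)/(1-\epsilon)$, we get

$$F(\cdot,\beta(b))=F_0+\frac{2\epsilon}{NC}P_b+O(\epsilon^2). \tag{8}$$

The error is uniform on $\Delta\times B$. It is also $O(\epsilon^2)$ in $C^4$ on $U'\times B$, where $U'\subset\operatorname{Int}\Delta$ is a fixed compact neighborhood of $U$. For each $\epsilon$, a sufficiently small change of the source can be absorbed in this error. So the rest of the proof applies to an open set of sources.

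Take a thin invariant tubular neighborhood of $\mathcal M$, with base point $s$ and normal coordinate $z$. By Lemma 4(1), for small $\epsilon$ the Hessian of $F$ in $z$ is negative definite there. By the Implicit Function Theorem, $\partial_zF=0$ has a unique solution $z_b(s)$, which is $O(\epsilon)$ in $C^3$. Put $\iota_b(s)=(s,z_b(s))$. This map is equivariant by uniqueness. Since $dF_0=0$ on $\mathcal M$,

$$F(\iota_b(s),\beta(b))=\max F_0+\frac{2\epsilon}{NC}P_b(s)+O(\epsilon^2)\quad\text{in }C^2(\Sigma\times B).$$

Define $\tilde G_b$ by multiplying the left side by $NC/(2\epsilon)$ and subtracting the appropriate function of $b$. Then (1) holds for small $\epsilon$. At a critical point, the Hessian of $\tilde G_b$ is a positive multiple of the Schur complement of the negative definite $z$-block of the Hessian of $F$. This gives (4).

As $\epsilon\to0$, local maximizers with $F\ge\log N$ can accumulate only in $U$, by (8). They are therefore eventually interior and semistable, and by Lemma 4(3) they accumulate only on $\mathcal M$. So for small $\epsilon$ they lie in the tubular neighborhood, and hence in $\iota_b(\Sigma)$. This proves (3). Every solution has $F\ge\log N$, so (2) follows as well. □

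## 4. SYMMETRIES OF THE GLOBAL SOLUTIONS

We will choose $\psi$ with deep wells on a finite set $A$. The points of $A$ are placed so that the constraints of $\Sigma$ leave few ways of filling the wells. In this section $\pi^j=(m^j_1,\dots,m^j_{l_j})$, with $l_j\ge3$, for $j=1,\dots,L$.

**Lemma 7.** *There are pairwise distinct real numbers $a^j_i$, forming a set $A$, with the following properties.*

*(1) $\sum_im^j_ia^j_i=0$ and $\sum_im^j_i(a^j_i)^2=N$ for every $j$.*

*(2) The numbers $\sigma_j:=\sum_im^j_i(a^j_i)^3$ increase strictly with $j$.*

*(3) For every $s\in\Sigma\cap A^N$ there are $\mu_j\ge0$ with $\sum_j\mu_j=1$ such that $a^j_i$ occurs exactly $\mu_jm^j_i$ times in $s$.*

**Proof.** Condition (1) defines an ellipsoid $\mathcal E_j$ of dimension $l_j-2\ge1$. It is connected, and it spans the hyperplane $m^j\cdot a=0$.

The function $\sum_im^j_ia_i^3$ is odd on $\mathcal E_j$, and it is not identically zero. Indeed, let $m^j_1$ be the smallest part, take $a_1=\sqrt{(N-m^j_1)/m^j_1}>1$, and let the other coordinates equal $-1/a_1$. The value there is $N(a_1-1/a_1)>0$. So the ranges of these $L$ functions contain a common interval around $0$. Choose disjoint open subintervals $I_1<\dots<I_L$ of it.

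We choose $a^j\in\mathcal E_j$ with $\sigma_j\in I_j$, successively for $j=1,\dots,L$. We require that its coordinates differ from each other and from all earlier ones. We also require that $k\cdot a^j+S\ne0$ whenever $k\in\{0,\dots,N\}^{l_j}$ is not a real multiple of $m^j$ and $S$ is a sum of at most $N$ earlier coordinates. Repetitions and the empty sum are allowed. These requirements remove finitely many proper hyperplane sections of $\mathcal E_j$, which are nowhere dense. So the choice is possible.

Let $s\in\Sigma\cap A^N$ contain $a^j_i$ exactly $k^j_i$ times. Then $\sum_jk^j\cdot a^j=0$. Suppose that some $k^j$ is not a multiple of $m^j$, and take the largest such $j$. The terms with larger index vanish, which contradicts the choice of $a^j$. Hence $k^j=\mu_jm^j$ for all $j$, and counting coordinates gives $\sum_j\mu_j=1$. □

**Theorem 8.** *Let $\pi^1,\dots,\pi^L$ be partitions of $N$, each with at least three parts.*

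*(1) An open set of sources with $K=3$ realizes this sequence.*

*(2) Suppose that for no $j$ does an integer $d>1$ divide all parts of both $\pi^j$ and $\pi^{j+1}$. Then an open set of sources with $K=3$ realizes the sequence by simple jumps.*

*(3) If there are such $j$ and $d$, then no source, with any $K$, realizes the sequence by simple jumps.*

**Proof.** Take $A$ from Lemma 7. Let $\varphi$ be a polynomial with $\varphi(a^j_i)=-\sigma_j^2/(2N)$, and put

$$\psi=\varphi-R\,\omega,\qquad\omega(u)=\prod_{a\in A}(u-a)^2.$$

Apply Proposition 6 with $\tau=1/R$ and a fixed interval $B\supset[\sigma_1,\sigma_L]$. As $R\to\infty$, the functions $\tilde G_b/R$ equal $-\sum_\nu\omega(s_\nu)+O(1/R)$ in $C^2$, uniformly in $b$. The global maximizers of the limit are the finitely many points of $\Sigma\cap A^N$, and all of them are stable.

By Remark 2, for large $R$ each $s\in\Sigma\cap A^N$ continues to a branch of stable points of $\tilde G_b$, of the same type and within $O(1/R)$ of $s$. Every global maximizer of $\tilde G_b$ lies on one of these branches. By Lemma 7, the value along the branch satisfies

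$$V_s(b)=\frac{b^2}2-\frac12\sum_j\mu_j(b-\sigma_j)^2+O(1/R),\qquad V_s'(b)=\sum_j\mu_j\sigma_j+O(1/R). \tag{9}$$

The points with $\mu_j=1$ form one orbit, of type $\pi^j$. Call its value $V_j$. At $b=\sigma_j$ it exceeds the value on every other branch, once $R$ is large. This proves (1), with $\beta_j=\beta(\sigma_j)$.

For (2), call $s$ *mixed* if no $\mu_j$ equals $1$. We claim that for mixed $s$ and every $b$,

$$\sum_j\mu_j(b-\sigma_j)^2>\min_j(b-\sigma_j)^2.$$

Otherwise $\mu$ is supported on two consecutive indices $j,j+1$. Write $\mu_j=e/d$ in lowest terms, so that $d>1$ and $\mu_{j+1}=(d-e)/d$. Since $\mu_jm^j$ and $\mu_{j+1}m^{j+1}$ are integer vectors, $d$ divides all parts of $\pi^j$ and $\pi^{j+1}$. This contradiction proves the claim.

By compactness of $B$, mixed branches are never optimal when $R$ is large. By (9), $V_k-V_j$ is strictly increasing for $k>j$. Hence only $V_j$ and $V_{j+1}$ can be maximal on $[\sigma_j,\sigma_{j+1}]$, and they cross exactly once. This proves (2).

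For (3), suppose that $q$ and $q'$ are solutions at the same $\beta$, lie in different orbits, and have all row multiplicities divisible by $d$. Form a new clustering by keeping the fraction $1/d$ of the copies of each row of $q$, and the fraction $(d-1)/d$ of the copies of each row of $q'$. It has $N$ rows, which add up to $(1,\dots,1)$, so it lies in $\Delta$. Since $F$ is a sum of one function over the rows, it is again a solution. Its multiset of rows is a proper convex combination of two different multisets, so it lies in a third orbit. Thus no value $\beta_j^*$ as in Definition 3 exists. □

**Remark 9.** The hypothesis of (2) always holds when $N$ is prime.

The proof of (1) also applies to a single type $(m,n)$ with two parts. Take $A=\{\sqrt{n/m},-\sqrt{m/n}\}$, so that $\Sigma\cap A^N$ is one orbit. Hence every proper isotropy group, including each $S_m\times S_n$ with $m+n=N$, is the symmetry of a stable global solution for an open set of sources with $K=3$.

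## 5. SYMMETRIES VISITED BY ANNEALING

Annealing follows local maximizers, and it could miss the solutions of Theorem 8. In this section we remove all competing local maximizers, at the price of setting aside two classes. Put $n=N-2$.

At a critical point $s$ of (3), every coordinate is a zero of

$$g(u)=\psi'(u)+3bu^2-\lambda_1-\lambda_2u,$$

where

$$\lambda_1=\frac1N\sum_\nu\big(\psi'(s_\nu)+3bs_\nu^2\big),\qquad\lambda_2=\frac1N\sum_\nu s_\nu\big(\psi'(s_\nu)+3bs_\nu^2\big).$$

The Hessian is the form $\sum_\nu g'(s_\nu)v_\nu^2$ on the tangent space of $\Sigma$.

We say that $s$ *splits at $u$* if $u$ is a repeated coordinate of $s$ and $g'(u)>0$. Such a point is not semistable, since moving two copies of $u$ in opposite directions is a tangent direction. This property persists for nearby critical points under changes of $b$ and $\psi$ which are small, provided the change of $\psi$ is small in $C^1$ and vanishes near $u$. Indeed, $g'$ stays positive near $u$, so the two coordinates near $u$ are still equal.

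### 5.1. A Branch without Competitors

**Lemma 10.** *There are a smooth function $\psi_0$ and $\zeta>0$ such that the following holds for (3), with $\psi=\psi_0$ and all small $|b|$.*

*(1) There is a stable point $s(b)=(\xi(b),\dots,\xi(b),c_-(b),c_+(b))$, where $c_-<-\zeta<\xi<\zeta<c_+$ and $\xi$ is strictly monotone in $b$. In the local coordinates $s_1,\dots,s_n$, its Hessian is*

$$-\alpha\sum_{\nu\le n}v_\nu^2-\kappa\Big(\sum_{\nu\le n}v_\nu\Big)^2,\qquad\alpha=\alpha(b)>0,\quad\kappa=\kappa(b)>0. \tag{10}$$

*(2) Every critical point outside the orbit of $s(b)$ splits at some $u$ with $|u|>\zeta$.*

**Proof.** We smooth the function $-|u|$. Put $c=\sqrt{N/2}>1$. Fix a smooth $\chi$ supported in $[-1,1]$, with $\chi(0)=0$ and $\chi'(0)=-1$. Let $\psi_0$ be smooth and even. On $[0,\zeta]$ let $\psi_0'$ be nonincreasing, and equal to $-u/\zeta$ for $u\le\zeta/2$. For $u\ge\zeta$ let

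$$\psi_0'(u)=-1+\zeta\chi\big((u-c)/\zeta\big).$$

First take $b=0$. The point $s^0=(0,\dots,0,-c,c)$ is critical, with $\lambda_1=0$ and $\lambda_2=-1/c$. For small $\zeta$,

$$g'(0)=-1/\zeta+1/c<0,\qquad g'(\pm c)=-1+1/c<0.$$

So $s^0$ is stable, and it continues to a branch $s(b)$ of the same type.

For a tangent vector at $s(b)$, the two linearized constraints give $v_{N-1}$ and $v_N$ as fixed multiples of $\sum_{\nu\le n}v_\nu$, with coefficients adding up to $-1$. This yields (10). The function $u^2$ is not affine on $\{-c,0,c\}$, so $s^0$ is not critical for $\sum s_\nu^3$. Hence $s'(0)\ne0$, which means that $\xi'(0)\ne0$. This proves (1).

For (2), keep $b=0$ and take any sequence of critical points with $\zeta\to0$. Along a subsequence, the points converge to some $s^*$ and the multipliers converge. The limit of $\lambda_2$ is $-\frac1N\sum|s^*_\nu|<0$. In the limit, positive coordinates solve $\lambda_1+\lambda_2u=-1$ and negative coordinates solve $\lambda_1+\lambda_2u=1$. So $s^*$ has exactly one positive value and one negative value.

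Suppose that one of these values, $u$, is repeated. Then $2u^2<N$, so $0<|u|<c$. Near $u$ the function $g$ is eventually affine, with slope $-\lambda_2>0$. The critical points therefore eventually split near $u$.

Otherwise $s^*=s^0$ after relabelling, and $\lambda_1\to0$. Then $\psi_0'(s_\nu)\to0$ for $\nu\le n$, so eventually $|s_\nu|<\zeta/2$ for these $\nu$. On this cube, $G_0$ is $-\sum_{\nu\le n}s_\nu^2/(2\zeta)$ plus a function whose Hessian is bounded independently of $\zeta$. It is thus strictly concave, and the critical points eventually equal $s^0$.

This proves (2) at $b=0$ for all small $\zeta$. Fix such a $\zeta$. The statement for small $|b|$ follows by compactness, Remark 2, and persistence of splitting. □

### 5.2. Dividing the Large Group

Near $s(b)$, a fine modulation of $\psi_0$ will lead to the system

$$\gamma(v_1)=\dots=\gamma(v_n)=\kappa\sum_\nu v_\nu. \tag{11}$$

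Systems of this form describe equilibria of speciation models [10, 4] and of chains of bistable springs [9]. It is familiar there that two elements on an unstable branch make an equilibrium unstable. We need a function $\gamma$ for which this rule eliminates every equilibrium but one.

**Lemma 11.** *Let $\alpha,\kappa>0$, and let $(m_1,\dots,m_l)$ be a partition of $n$. There is $\gamma\in C^1(\mathbf R)$, equal to $-\alpha u$ for large $|u|$, with the following properties. The system (11) has a solution of type $(m_1,\dots,m_l)$ with $\gamma'<0$ at all its coordinates. Every solution which is not a permutation of this one has a repeated coordinate at which $\gamma'>0$.*

**Proof.** If $l=1$, take $\gamma(u)=-\alpha u$. Let $l\ge2$, and let $\theta>0$ be small. Choose $a_1<\dots<a_l$ with $a_{i+1}-a_i=\theta^i$ and $\sum_im_ia_i=0$. Let $W_i=[a_i-\theta^l,a_i+\theta^l]$, and let $J_i$ be the open gap between $W_i$ and $W_{i+1}$. Put $\rho_i=\kappa\theta^i/4$ for $1\le i<l$, and $\rho_0=\rho_l=\rho_1$. Choose $\gamma$ as follows.

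- On $W_i$ it decreases strictly from $\rho_{i-1}$ to $-\rho_i$, with $\gamma(a_i)=0$ and $\gamma'(a_i)<0$.
- On $J_i$ we have $\gamma'>0$, and $\gamma(a_i+z\theta^i)$ is within $\kappa\theta^l$ of $\rho_i(2z-1)$.
- To the left of $W_1$ we have $\gamma>\rho_1$, to the right of $W_l$ we have $\gamma<-\rho_1$, and $\gamma(u)=-\alpha u$ for large $|u|$.

The point with $m_i$ coordinates equal to $a_i$ solves (11). Let $v$ be any solution without a repeated coordinate at which $\gamma'>0$, and put $f=\kappa\sum v_\nu$. Since $\gamma$ is injective on each $J_i$, each $J_i$ contains at most one coordinate.

If some coordinate lies to the left of $W_1$, then $f>\rho_1$, so all coordinates lie there. Then $\sum v_\nu<0$, a contradiction. In the same way, no coordinate lies to the right of $W_l$.

We show by induction on $i<l$ that $J_i$ contains no coordinate and $W_i$ contains $m_i$ coordinates. Assume this for all smaller indices. Let $k$ be the number of coordinates to the right of $J_i$, minus $m_{i+1}+\dots+m_l$. All those coordinates are within $O(\theta^{i+1})$ of $a_{i+1}$.

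Suppose that $J_i$ contains a coordinate $a_i+z\theta^i$, where $0<z<1$. Comparing $\sum v_\nu$ with $\sum m_ia_i=0$ gives $f=\kappa\theta^i(k+z+O(\theta))$. Evaluating $\gamma$ at this coordinate gives $f=\frac14\kappa\theta^i(2z-1+O(\theta))$. Therefore

$$4k+2z+1=O(\theta).$$

The left side has absolute value at least $1$ for every integer $k$. So this is impossible for small $\theta$.

Thus $J_i$ contains no coordinate, and $f=\kappa\theta^i(k+O(\theta))$. If $k\ge1$, then $f>\rho_i$, although $\gamma\le\rho_i$ to the right of $J_i$. If $k\le-1$, then $f<-\rho_i$, although $W_i$ contains a coordinate and $\gamma\ge-\rho_i$ there. So $k=0$, which completes the induction.

Each $W_i$ now contains exactly $m_i$ coordinates. If $f>0$, each coordinate lies to the left of its center $a_i$, so $\sum v_\nu<0$, a contradiction. The case $f<0$ is symmetric. Hence $f=0$, and every coordinate equals its center. □

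### 5.3. Application to Annealing

**Theorem 12.** *Let $\pi^1,\dots,\pi^L$ be partitions of $N$, each with at least two parts equal to $1$. There are disjoint open intervals $\mathcal I_1<\dots<\mathcal I_L$ in $(0,\infty)$ and an open set of sources with $K=3$ with the following property. For $\beta\in\mathcal I_j$, the local maximizers of $F(\cdot,\beta)$ on $\Delta$ with value at least $\log N$ form one orbit of stable points of type $\pi^j$.*

**Proof.** Choose small $b_1<\dots<b_L$ in Lemma 10. The points $\xi_j=\xi(b_j)$ are distinct. Let $\alpha_j,\kappa_j$ be the constants in (10) at $b_j$. Let $\gamma_j$ be given by Lemma 11 for these constants and for the partition obtained from $\pi^j$ by deleting two parts equal to $1$. Let $\omega_j$ be a primitive of the compactly supported function $\gamma_j(u)+\alpha_ju$. For small $\eta>0$, put

$$\psi(u)=\psi_0(u)+\eta^2\sum_{j=1}^L\omega_j\Big(\frac{u-\xi_j}{\eta}\Big).$$

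Then $\psi'-\psi_0'$ is $O(\eta)$, and it is supported within $O(\eta)$ of the points $\xi_j\in(-\zeta,\zeta)$.

Fix $j$, and consider semistable points of $G_{b_j}$ for this $\psi$ as $\eta\to0$. They accumulate only at critical points for $\psi_0$. Outside $[-\zeta,\zeta]$ we have only added constants to $\psi_0$. So by Lemma 10(2) and persistence of splitting, they accumulate only on the orbit of $s(b_j)$. The gradient of the unperturbed function is $O(\eta)$ at these points, and $s(b_j)$ is nondegenerate. After relabelling, they therefore lie within $O(\eta)$ of $s(b_j)$.

Put $s_\nu=\xi_j+\eta v_\nu$ for $\nu\le n$. By (10), the functions $\eta^{-2}(G_{b_j}-\text{const})$ converge, in $C^2$ on bounded sets, to

$$\Gamma(v)=\sum_\nu\omega_j(v_\nu)-\frac{\alpha_j}2\sum_\nu v_\nu^2-\frac{\kappa_j}2\Big(\sum_\nu v_\nu\Big)^2.$$

The critical points of $\Gamma$ are the solutions of (11), and its Hessian is $\operatorname{diag}(\gamma_j'(v_\nu))-\kappa_j\mathbf 1\mathbf 1^T$. By Lemma 11, the semistable points of $\Gamma$ form one $S_n$-orbit of stable points.

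By Remark 2, for small $\eta$ the semistable points of $G_{b_j}$ form one $S_N$-orbit of stable points of type $\pi^j$. Fix an $\eta$ which works for all $j$. Since $\Sigma$ is compact, Remark 2 shows that this property passes to every invariant function $C^2$-close to $G_{b_j}$. In particular, it holds for $\tilde G_b$ when $b$ is near $b_j$ and $\tau$ is small. Proposition 6 completes the proof. □

By an *annealing run* we mean a sequence $(q_k,\beta^{(k)})$ which starts at $(q_{1/N},0)$, in which $\beta^{(k)}$ increases, and in which $q_{k+1}$ is a local maximizer of $F(\cdot,\beta^{(k+1)})$ with

$$F(q_{k+1},\beta^{(k+1)})\ge F(q_k,\beta^{(k+1)}).$$

This covers the Basic Annealing Algorithm of [8] whenever its optimization step returns a local maximizer which is no worse than the previous clustering.

**Corollary 13.** *For the sources of Theorem 12 and every annealing run, $q_k$ has type $\pi^j$ whenever $\beta^{(k)}\in\mathcal I_j$.*

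**Proof.** Since $I(X;Z)\ge0$, the values $F(q_k,\beta^{(k)})$ are nondecreasing in $k$. They start at $\log N$, so Theorem 12 applies. □

## 6. TWO DATA POINTS

We now show that the preceding constructions need a third data point. The concavity of the function (12) below is due to Tang and Chen [11].

**Theorem 14.** *Let the source be positive, with $K=2$. Then every local maximizer of $F(\cdot,\beta)$ has at most three distinct rows. If it has three, one of them has multiplicity one.*

**Proof.** For a positive source, $I(X;Z)$ is Lipschitz on $\Delta$. At a boundary point, $H(Z|Y)$ has derivative $+\infty$ in the direction of $q_{1/N}$. So local maximizers are interior.

Let $Y\in\{0,1\}$, $t_\nu=P(Y=1|Z=\nu)$ and $\ell_x(t)=(1-t)p(x|0)+tp(x|1)$. Then

$$F=\text{const}+\sum_\nu w_\nu\big(\phi(t_\nu)-\log w_\nu\big),\qquad\phi=h+\beta\sum_x\ell_x\log\ell_x,$$

with $\sum w_\nu$ and $\sum w_\nu t_\nu$ fixed. At a critical point there is $\lambda$ such that $\phi'(t_\nu)=\lambda$ and $\log w_\nu=\phi(t_\nu)-\lambda t_\nu+\text{const}$. Thus the row $q^\nu$ is determined by $t_\nu$.

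Direct computation gives

$$t(1-t)\phi''(t)=\beta-1-\beta\sum_x\frac{p(x|0)\,p(x|1)}{\ell_x(t)}. \tag{12}$$

The right side is concave and analytic, and it equals $-1$ at $t=0$ and $t=1$. So $\phi''>0$ exactly on an open interval $J$, possibly empty, and $\phi'$ decreases strictly on each component of the complement of $J$. Hence $\phi'=\lambda$ has at most three roots, and if it has three, one of them lies in $J$.

Two classes cannot share a root $t\in J$, because moving them to $t\pm u$ preserves the constraints and increases $F$. □

## 7. THE POSSIBLE SEQUENCES

The results above describe a sharp change between two and three data points. With a positive source and $K=2$, only the types $(N)$, $(m,n)$ and $(m,1,n)$ can be locally optimal. For $N\ge4$ the symmetry is then never completely broken.

With $K=3$, every proper isotropy group occurs, and the submaximal ones occur in any order and with any repetitions. The only obstruction to passing between submaximal groups by simple jumps is a common divisor of the multiplicities. For groups which fix at least two classes, annealing can be forced to follow the prescribed order.

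These results have two limitations. First, we have not treated sequences of length greater than one which contain types with two parts. Such a type occupies only finitely many points of $\Sigma$, so the freedom used in Lemma 7 is missing. We do not know whether every sequence of maximal isotropy groups can be realized, even with $K$ unrestricted.

Second, our transitions take place in a short interval near $\beta=2$. We have not estimated the number of stimuli or the size of the open sets. The theorems show that (2) fails on open sets of sources, but they do not say how often it holds for data from applications.
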